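# A FAIR GAME OF SURVIVAL WITH NO COMPUTABLE OPTIMAL STRATEGY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper shows that a game of survival with incommensurable stakes may be impossible for any algorithm to play optimally, and determines how much incommensurability this requires.

Two players, P and Q, hold fortunes $x$ and $d-x$. In each round they simultaneously choose a row and a column of one fixed matrix $A=(a_{ij})$, and Q pays P the stake $a_{ij}$. A player whose fortune falls to zero or below is ruined. Writing val for the value of a matrix game, we are led to the equation

$$
f(x)=\operatorname{val}\big(f(x+a_{ij})\big)\quad(0<x<d),\qquad f(x)=0\quad(x\le 0),\qquad f(x)=1\quad(x\ge d).\tag{1}
$$

Bellman [3, Theorem 6] proved existence and uniqueness for a family of $2\times2$ integer matrices, and noted that his argument does not reach real entries. Milnor and Shapley [10] treated real entries. Their results give uniqueness whenever no entry is zero. There remains the passage from the solution to an optimal policy, two objects which are regarded in [3, §7] as determining one another. We shall see that this passage cannot in general be carried out effectively.

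Let the stakes and fortunes lie in an additive group generated by finitely many computable real numbers. The answer depends on the rank of this group.

* **Rank three.** There is a game with nonzero stakes in $\mathbb Z+\mathbb Z\sqrt2+\mathbb Z\sqrt3$ in which, from equal integer fortunes, each player can guarantee survival with probability exactly $1/2$. Neither can do so by a computable strategy, even with randomization and unlimited memory. Yet the successive approximations to the solution of (1) have error at most $2^{-n}$. This is our main result.
* **Rank two.** Every individual game has computable optimal policies, so rank three is the least possible. However, no algorithm finds them from the matrix, or decides whether a given game is fair.
* **Rank one.** For integer data written in binary, deciding whether $f(d/2)>1/2$ is EXPTIME-hard, even for matrices of bounded order.

The negative results concern exact optimality and exact comparison. Their matrices are large, and we make no claim about the $2\times2$ family of [3].

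Games without computable winning strategies go back to Rabin [12], whose winning conditions are arbitrary decidable sets. Closer to our setting are the undecidability of robot games on $\mathbb Z^2$ [11] and of timed automata with irrational constants [9]. Among ruin problems, the termination values of turn-based one-counter games can be approximated [5]. Guilmant, Luca, Mayr, Ouaknine and Worrell [6] recently found a one-player solvency game whose unique optimal strategy is aperiodic, although still computable. We know of no earlier hardness result for (1).

The difficulty is that a game of survival has no control states and no chance moves, and its value is a monotone function of one bounded variable. We shall conceal a computation inside the jumps of this function. Three of our tools are borrowed: jointly controlled lotteries [1], the simulation of Turing machines by piecewise linear maps [8; 13], and the use of an offset to run a program inside a dynamic programming recurrence, cf. [2].

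We begin in §2 by showing that the value is always computable. In §3 we patch several local equations into a single game, and in §4 we use this to embed a general class of equations on the circle. A Turing machine is converted into such equations in §5. The last three sections take up the three ranks in turn.

**2. Values and strategies. Preliminaries.** A finitely generated group $\Lambda\subset\mathbb R$ is *effective* if it has a basis of computable numbers. Its elements are specified by their integer coordinates, and their order is then decidable. A game is *over* $\Lambda$ if $d$ and all stakes lie in $\Lambda$. Its *fortunes* are the points of $\Lambda\cap(0,d)$.

Let $\mathcal F$ be the class of functions $\mathbb R\to[0,1]$ with the boundary values in (1.1). Let $T$ be the operator on $\mathcal F$ defined by the right side of that equation. Let $f_0$ and $F_0$ be the least and greatest members of $\mathcal F$. Since $T$ is monotone and continuous under pointwise convergence,

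$$
f_n=T^nf_0\uparrow f,\qquad F_n=T^nF_0\downarrow F,\tag{1}
$$

where $f$ and $F$ are the least and greatest solutions in $\mathcal F$. Both are nondecreasing. The function $1-F(d-x)$ is the least solution for the negative transpose of $A$, which allows us to exchange the players.

A *strategy* assigns a mixed move to each finite history of rows and columns played. It is *optimal from* $x$ if it maximizes the guaranteed probability of never being ruined. An *optimal move* at $x$ is, for P, an optimal mixed strategy in the matrix $(F(x+a_{ij}))$, and for Q, one in $(f(x+a_{ij}))$. An *optimal policy* selects an optimal move at each fortune.

The game of surviving $n$ rounds has value $F_n(x)$ for P, so P can guarantee at most $F(x)$. An optimal policy attains this bound, since it makes $F$ of the current fortune a submartingale. Likewise the best guarantee for Q is $1-f(x)$, and an optimal policy attains it.

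A strategy or policy is *computable* if an algorithm produces its probabilities to any requested accuracy. A set $X\subset\mathbb N$ *computes* it if an algorithm with oracle $X$ does so.

**LEMMA 1.** *Let $\pi$ be optimal for P from $x$. Its first move $p$ is an optimal move. If $q$ is optimal for the column player in $(F(x+a_{ij}))$, if $p_iq_j>0$, and if $0<x+a_{ij}<d$, then the continuation $\pi_{ij}$ is optimal from $x+a_{ij}$.*

**Proof.** Let $U_{ij}\le F(x+a_{ij})$ be the guarantee of the continuation. For each $j$,

$$
F(x)\le\sum_i p_iU_{ij}\le\sum_i p_iF(x+a_{ij}).
$$

Thus $p$ is an optimal move. After averaging with weights $q_j$, the right side is at most $F(x)$. Hence $U_{ij}=F(x+a_{ij})$ whenever $p_iq_j>0$. ∎

The next proof adapts Bellman's device of examining the last point at which two solutions differ most. For matrices without zeros, the lemma also follows from [10].

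**LEMMA 2.** *For any game over an effective group $\Lambda$, the functions $f$ and $F$ are computable on $\Lambda$.*

**Proof.** It suffices to treat $f$. If a column of $A$ vanishes, then $f=f_0$. Otherwise, for a strictly positive probability vector $p$, let $\mu_j$ be the law of $a_{ij}$ under $p$, conditioned on $a_{ij}\ne0$. Let $\mathcal K$ be the closure of the set of tuples $(\mu_j)$ so obtained, and put

$$
\widetilde Tg(x)=\max_{\mu\in\mathcal K}\ \min_j\ \sum_a\mu_j(a)\,g(x+a),\qquad 0<x<d.\tag{2}
$$

Each of the inequalities $Tg(x)>g(x)$ and $\widetilde Tg(x)>g(x)$ says that some strictly positive $p$ satisfies $\sum_ip_i[g(x+a_{ij})-g(x)]>0$ for all $j$. So $Tg\le g$ if and only if $\widetilde Tg\le g$. The two monotone operators therefore have the same least fixed point $f$.

Let $g=\lim\widetilde T^nF_0$, a nondecreasing fixed point of $\widetilde T$. We claim that $g=f$. Replace each real $x$ by three consecutive points $x^-<x<x^+$, and extend $f$ and $g$ by their one-sided limits. In the order topology the interval $[0^+,d^-]$ is compact and both functions are continuous. Both satisfy the fixed point equation on this interval, and they agree outside it.

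Suppose that $\Delta=\max(g-f)>0$. Let $y$ be the last point at which the maximum is attained, and let $u$ be the first point with $g(u)=g(y)$. Since $g(y)>0$, the point $u$ lies in the interval, and $g(u+a)<g(u)$ for all $a<0$. Choose $\mu$ attaining the maximum in (2) for $g$ at $u$. Each $\mu_j$ must then charge a positive stake.

By monotonicity, $\sum\mu_j(a)g(y+a)\ge g(y)$ for every $j$. For some $j$ we also have $\sum\mu_j(a)f(y+a)\le f(y)$. Subtraction shows that $(g-f)(y+a)=\Delta$ throughout the support of this $\mu_j$, contrary to the choice of $y$.

Thus $\widetilde T^nf_0(x)$ and $\widetilde T^nF_0(x)$ converge to $f(x)$ from opposite sides. The set $\mathcal K$ is semialgebraic over $\mathbb Q$, so these numbers can be computed by Tarski's decision method [15]. ∎

**3. A patching lemma.** By a *lottery* we shall mean a probability distribution $L$ on finitely many nonzero elements of $\Lambda$, with rational weights, which gives weight at least $1/2$ to $\{d,-d\}$. We write $Lg(x)=\sum_aL(a)g(x+a)$. The stakes $d$ and $-d$ end the game at once.

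The following lemma allows us to use lotteries, and to let the rules depend on the fortune. The idea is to have both players announce where the fortune lies, and to make a false announcement unprofitable.

**LEMMA 3.** *Let $(0,d)$ be partitioned into consecutive intervals $J_1,\dots,J_m$, possibly single points, with endpoints in $\Lambda$. For each $r$ let $(L^r_{ij})$ be a matrix of lotteries. Suppose that $g\in\mathcal F$ satisfies:*

(a) *$7/16\le g\le9/16$ on $(0,d)$;*

(b) *for each $r<m$ there is a rational $\theta_r$ with $g<\theta_r$ on $J_r$ and $g>\theta_r$ on $J_{r+1}$;*

(c) *$g(x)=\operatorname{val}(L^r_{ij}g(x))$ for $x\in J_r$.*

*Then there is a game over $\Lambda$, without zero stakes, for which $T$ is a contraction of ratio at most $1/2$ in the supremum norm and $f=F=g$. Its rows are triples $(r,i,\rho)$ and its columns are triples $(r',j,\rho')$. At $x\in J_r$, every optimal move of either player has first index $r$, and the distribution of its second index is optimal in the matrix in* (c).

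**Proof.** We first construct a lottery $E_r$ which tests whether $x$ lies to the right of $J_r$. Let $e$ be the common endpoint of $J_r$ and $J_{r+1}$.

* If $e\in J_{r+1}$, use the stakes $d-e,\ d,\ -d$ with weights $1/2,\ 1/8,\ 3/8$.
* If $e\in J_r$, use the stakes $-e,\ d,\ -d$ with weights $1/2,\ 3/8,\ 1/8$.

In both cases (a) gives, for $0<x<d$,

$$
E_rg(x)\ge\tfrac{19}{32}>g(x)\ \text{ if $x$ is to the right of }J_r,\qquad E_rg(x)\le\tfrac{13}{32}<g(x)\ \text{ otherwise}.\tag{1}
$$

Let $\Theta_r$ give weight $\theta_r$ to $d$ and weight $1-\theta_r$ to $-d$. Form a matrix of lotteries whose entry in row $(r,i)$ and column $(r',j)$ is

$$
L^r_{ij}\ \text{ if }r=r',\qquad \Theta_r\ \text{ if }r<r',\qquad E_{r'}\ \text{ if }r>r'.\tag{2}
$$

Apply these lotteries to $g$ at a point $x\in J_r$. If P announces $r$ and chooses $i$ optimally in (c), the yield is at least $g(x)$ against the announcement $r$. It is $\theta_r>g(x)$ against a larger announcement, and exceeds $g(x)$ against a smaller one by (1). Similarly, if Q announces $r$ and chooses $j$ optimally, the yield is at most $g(x)$ against the announcement $r$. It is strictly less against a smaller announcement by (b), and against a larger one by (1).

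The value is therefore $g(x)$. The strict inequalities show that the optimal strategies are exactly those which announce $r$ and are optimal in (c).

We now remove the chance moves. Let $M$ be a common denominator of all the weights. Write each lottery as a list of equally likely stakes $a(\rho)$, $\rho\in\mathbb Z/M\mathbb Z$, and replace it by the block

$$
\big(a(\rho+\rho')\big)_{\rho,\rho'}.\tag{3}
$$

Call the resulting matrix $A$. Either player can reproduce all the lotteries by choosing the third index uniformly and independently. Hence, for every $g'\in\mathcal F$, the number $Tg'(x)$ is the value of (2) applied to $g'$ at $x$. An optimal strategy in (2), combined with a uniform third index, is optimal in the enlarged matrix. Conversely, the marginal of an optimal strategy in the enlarged matrix is optimal in (2), as we see by testing it against a uniform third index.

Finally, each lottery ends the game with probability at least $1/2$. Thus $T$ is a contraction as stated, and its fixed point is $g$. ∎

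**4. Equations on the circle. An embedding theorem.** Let $S$ be a list of $\nu\ge2$ nonintegers, arranged in pairs $s,-s$, with repetitions allowed. Let $\Lambda$ be the group generated by $1$ and $S$. Write $\{t\}$ for the fractional part of $t$ and $\delta$ for the indicator function of $\mathbb Z$.

For unknown functions $w_1,\dots,w_K$ of period one, a *form* is an expression

$$
\ell(t)=b\,\delta(t)+\sum_{l}\sum_{s\in S}c_{ls}\,w_l(t+s)\tag{1}
$$

with rational coefficients of either sign. Given $K$ matrices of forms, we consider the system

$$
w_k(t)=\varepsilon\operatorname{val}\big(\ell^k_{ij}(t)\big),\qquad k=1,\dots,K.\tag{2}
$$

No monotonicity is required of its solution.

**THEOREM 1.** *There are rationals $\varepsilon,\eta\in(0,1)$ such that* (2) *has a unique bounded solution $w$, and there is a game over $\Lambda$, with $d=2K+2$ and no zero stakes, which has the following properties.*

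(a) *$f=F$, $\ |f-f_n|\le2^{-n}$, and $f(d/2)=\frac12+\eta\,w_1(0)$.*

(b) *The rows and columns carry labels such that, at the fortune $K+k+\{t\}$, the distribution of the label under any optimal move of either player is optimal in $(\ell^k_{ij}(t))$.*

(c) *Let $\Lambda$ be effective. If $X$ computes a strategy which is optimal for one player from some fortune, then $X$ computes a function assigning an optimal move for that player to every fortune $x\ge1$.*

*The numbers $\varepsilon,\eta$ and a bound on the order of the matrix depend only on $\nu$ and the arrays of coefficients. When these are fixed, the matrix is obtained from $S$ by a bounded number of additions, subtractions, comparisons and integer parts.*

**Proof.** We proceed in four steps.

*Step 1. Making the coefficients nonnegative.* Put

$$
u_k=-w_k,\qquad u_{K+k}=w_k\quad(1\le k\le K),\qquad u_0=u_{d-1}=0.
$$

The function $u_{K+k}$ satisfies (2), and $u_k$ satisfies the equation with the negative transposed matrix. To each of $u_0$ and $u_{d-1}$ assign the $1\times1$ matrix whose entry is the vanishing form $\sum_s\sum_{l=1}^{2K}u_l(t+s)$. Since both signs of each $w_l$ are available, every form can be written in $u_1,\dots,u_{2K}$ with nonnegative coefficients $c_{ls}$.

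Choose an integer $C$ which exceeds, for every form, the sum of the absolute values of its coefficients. By adding multiples of the zero terms $u_{d-1}(t+s)$, we arrange that in every form

$$
c_{ls}\ge0,\qquad c_{d-1,s}>0,\qquad\sum_{l=1}^{d-1}c_{ls}=C\quad\text{for each }s,\qquad |b|\le C.\tag{3}
$$

The function $u_0$ occurs in no form. Set

$$
\lambda=\frac1{16\nu^2},\qquad\varepsilon=\frac\lambda C,\qquad\eta=\frac1{16(\nu+1)d}.
$$

The original system (2) is then a contraction. Its bounded solution satisfies $\|w\|\le\lambda\max(1,\|w\|)$, so $|u_k|\le\lambda<1/8$.

*Step 2. The offset.* Let $\sigma$ have period one, with $\sigma(0)=0$ and

$$
\sigma(t)=\sum_{s\in S}\operatorname{sgn}(t-\{s\}),\qquad0<t<1.
$$

Let $h$ be the unique bounded solution, necessarily of period one, of

$$
h(t)=\sigma(t)+\lambda\sum_{s\in S}h(t+s).\tag{4}
$$

Since $|\sigma|\le\nu$, we have $|h|\le2\nu$ and $|h-\sigma|\le1/8$. The symmetry of $S$ makes $\sigma$ odd. Hence $-h(-t)$ also solves (4), and so $h(0)=0$.

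For $0<x<d$ define

$$
\kappa(x)=(\nu+1)\big(\lfloor x\rfloor+\lceil x\rceil-d\big),\qquad\tau(x)=\kappa(x)+\sigma(x),
$$

$$
g(x)=\tfrac12+\eta\big[\kappa(x)+h(x)+u_{\lfloor x\rfloor}(x)\big],\tag{5}
$$

and give $g$ the usual boundary values. Then $g(d/2)=\frac12+\eta w_1(0)$.

Cut $(0,d)$ at all points congruent modulo one to $0$ or to a member of $S$. The cut points and the open intervals they leave will be the pieces $J_r$. There are at most $2(\nu+1)d$ of them.

The integer $\tau$ is constant on each piece, and increases by at least one from each piece to the next. At the integers this follows from $\sigma(0^+)=-\nu$ and $\sigma(1^-)=\nu$. Moreover,

$$
|\tau|\le(\nu+1)d-1,\qquad\big|g-\tfrac12-\eta\tau\big|\le\eta/4.
$$

Conditions (a) and (b) of Lemma 3 therefore hold, with $\theta_r=\frac12+\eta(\tau(J_r)+\frac12)$.

*Step 3. The lotteries.* Let $x\in J_r$, and let $\ell$ be a form in the matrix for $u_{\lfloor x\rfloor}$. Define a lottery $L$ as follows. With probability $\varepsilon c_{ls}$ it moves the fortune to $x_{ls}=l+\{x+s\}$. With probability

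$$
\omega=\tfrac12+\eta\big[\tau(x)+\varepsilon b\,\delta(x)\big]-\sum_{l,s}\varepsilon c_{ls}\big[\tfrac12+\eta\kappa(x_{ls})\big]\tag{6}
$$

it uses the stake $d$. Otherwise it uses the stake $-d$.

The points at which $x+s$ is an integer are cut points. Hence $\kappa(x_{ls})$, $\omega$, and the stake $x_{ls}-x=l+s-\lfloor x+s\rfloor$ are constant on $J_r$. This stake belongs to $\Lambda$, and it is nonzero because $s$ is not an integer. The weights $\varepsilon c_{ls}$ total $\lambda\nu\le1/16$, and $3/8\le\omega\le9/16$. So $L$ is a lottery, the same for all $x\in J_r$.

By (3), (4) and (6),

$$
\begin{aligned}
Lg(x)&=\tfrac12+\eta\Big[\tau(x)+\lambda\sum_sh(x+s)+\varepsilon\ell(x)\Big]\\
&=\tfrac12+\eta\big[\kappa(x)+h(x)+\varepsilon\ell(x)\big].
\end{aligned}\tag{7}
$$

The matrix of lotteries applied to $g$ is thus a positive affine image of the matrix of forms, and its value is $g(x)$. Lemma 3 now gives (a) and (b), the label being the second index. Since $\tau$ and $\kappa$ are integers, the common denominator $M$ can be chosen independently of the members of $S$. This gives the final assertions of the theorem.

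*Step 4. Steering an optimal strategy.* We prove (c) for P. The argument for Q is symmetric.

Let $\pi$ be optimal from $x\in J_r$, and take a row to which its first move gives positive probability. By Lemmas 1 and 3 this row has the form $(r,i,\rho)$. For some $j$, Q has an optimal move which charges all the columns $(r,j,\rho')$. By (3.3), their entries in the chosen row exhaust the support of $L^r_{ij}$. Thus, by Lemma 1, each nonterminal outcome of this lottery is produced by a one-round history after which the continuation of $\pi$ is optimal.

Since $c_{d-1,s}>0$, one such history leads into $[d-1,d)$. We build this single history into our algorithm.

On $[d-1,d)$ the matrix of forms is $1\times1$, and all its coefficients $c_{ls}$ are positive. From $d-1+\{t\}$ we may therefore pass to $l+\{t+s\}$, for any $1\le l\le d-1$ and any $s\in S$, while preserving optimality. This step is effective in $X$: a row of positive probability is found by approximation, and the column is read from (3.3).

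The symmetric list $S$ generates $\Lambda/\mathbb Z$. Given a fortune $x\ge1$, we can accordingly find a sequence of such steps which stays in $[d-1,d)$ until its last step and ends at $x$. The move that $\pi$ prescribes after the resulting history is an optimal move at $x$. ∎

**5. A Turing machine yielding equations on the circle.** Call an expression *piecewise linear* if it is obtained from homogeneous rational linear forms by finitely many sums, maxima and minima. By the distributive laws it can be written as $\max_i\min_j\ell_{ij}$. This is the value of the matrix whose rows are the indices $i$, whose columns are the functions $i\mapsto j(i)$, and whose entries are $\ell_{i,j(i)}$. Such expressions may therefore appear on the right of (4.2).

Fix a one-tape Turing machine whose halting states carry outputs in $\{-1,0,1\}$. Let $o(m)$ be its output when started on a string of $m$ ones, with $o(m)=0$ if it never halts. We use the customary coding of configurations [8; 13].

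Number the tape symbols from zero, with zero as the blank, and let $B\ge4$ be twice their number. Suppose the tape reads $l_1,l_2,\dots$ to the left of the head and $r_1,r_2,\dots$ from the head rightward. The code is

$$
z=\Big(1,\ z_1,\ \sum_i2l_iB^{-i},\ \sum_i2r_iB^{-i}\Big)\in[0,1]^4,
$$

where the rational $z_1$ names the state and is zero for the initial state. The state and the symbols $l_1,r_1$ place $z$ in one of finitely many disjoint compact boxes

$$
\{1\}\times\{z_1\}\times\Big[\frac{2l_1}B,\frac{2l_1+1}B\Big]\times\Big[\frac{2r_1}B,\frac{2r_1+1}B\Big].
$$

On the codes in each nonhalting box, one step of the machine is given by a rational linear map.

Any prescribed rational linear forms $\ell_i$ on these boxes have a common piecewise linear extension. Indeed, let $D_i$ be the distance to the $i$th box in the maximum norm, made homogeneous by multiplying its constant terms by the first coordinate. Then $\max_i(\ell_i-HD_i)$ is such an extension when the integer $H$ is large.

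We thus obtain piecewise linear maps $\Phi:\mathbb R^4\to\mathbb R^4$ and $\Gamma:\mathbb R^4\to\mathbb R$. At a nonhalting code, $\Phi$ is the next code and $\Gamma=0$. At a halting code, $\Phi=0$ and $\Gamma$ is the output. Both maps are positively homogeneous. Let $z^0(m)$ be the initial code for input $m$, and put $z^{j+1}(m)=\Phi(z^j(m))$.

We first generate the inputs. Let $\gamma$ be a noninteger of order $N\le\infty$ modulo one, and consider

$$
\xi(t)=\varepsilon\max\big(\delta(t),\ \xi(t-\gamma)\big),\qquad\zeta(t)=\varepsilon\max\big(\delta(t),\ B^{-1}\zeta(t-\gamma)\big).\tag{1}
$$

The solution has $\xi(m\gamma)=\varepsilon^{m+1}$ and $\zeta(m\gamma)=\varepsilon^{m+1}B^{-m}$ for $0\le m<N$, and vanishes elsewhere on the circle. With the abbreviation $I=\big(\xi,\,0,\,0,\,2(\xi-\zeta)/(B-1)\big)$, we have

$$
I(m\gamma)=\varepsilon^{m+1}z^0(m),\qquad0\le m<N.
$$

We next run the machine in a direction $\alpha$, carry its output back, and offer each player a bet on the sign:

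$$
\begin{aligned}
z(t)&=\varepsilon\big[\Sigma(t)+\Phi(z(t-\alpha))\big],\\
y(t)&=\varepsilon\big[\Gamma(z(t+\alpha))+y(t+\alpha)\big],\\
v^+(t)&=\varepsilon\max\big(y(t-\alpha),\,-y(t-\alpha)\big),\\
v^-(t)&=\varepsilon\min\big(y(t-\alpha),\,-y(t-\alpha)\big).
\end{aligned}\tag{2}
$$

The equation for $v^+$ is represented by a $2\times1$ matrix, and that for $v^-$ by a $1\times2$ matrix. We use two choices of the source $\Sigma$.

**(I) All inputs at once.** Let $1,\alpha,\beta$ be rationally independent. Take $\gamma=\beta$, $S=(\pm\alpha,\pm\beta)$ and $\Sigma(t)=I(t-\beta)$. Put $t_m=(m+1)\beta$ for every $m\ge0$.

**(II) A single input $m\ge1$.** Take $\gamma=\alpha$, $S=(\pm\alpha,\pm m\alpha)$ and $\Sigma(t)=\min\big(\delta(t),I(t+m\alpha)\big)$, coordinate by coordinate. Put $t_m=0$. Here either $\alpha$ is irrational, or $\alpha=1/N$ and the machine halts on input $m$, with $N$ exceeding both $m$ and the running time.

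In (II) the coefficients of the system do not depend on $m$ or $\alpha$.

**LEMMA 4.** *In either case, for each input $m$ considered, the bounded solution of* (1) *and* (2) *satisfies $\operatorname{sgn}y(t_m-\alpha)=o(m)$.*

**Proof.** The source equals $\varepsilon^{m+1}z^0(m)$ at the points $t_m$ and vanishes elsewhere. In (II) this uses $0\le I\le1$. By homogeneity, the first equation of (2) is solved by

$$
z(t_m+j\alpha)=\varepsilon^{m+j+2}z^j(m),\qquad0\le j<N,
$$

with $z=0$ elsewhere. The points listed are distinct modulo one. When $N$ is finite we have $\Phi(z^{N-1}(m))=0$, so the equation also holds where the orbit closes. The second equation gives

$$
y(t_m-\alpha)=\sum_{j\ge0}\varepsilon^{j+1}\,\Gamma\big(z(t_m+j\alpha)\big).
$$

If $o(m)=0$, every term vanishes. Otherwise there are nonzero terms, and all of them have the sign of $o(m)$. ∎

**6. Games of rank three.** Let $\varphi_m$ be the $m$th partial computable function. Say that $X\subset\mathbb N$ has *PA degree* if it computes a set which contains every $m$ with $\varphi_m(m)=1$ and no $m$ with $\varphi_m(m)=0$. No computable set has PA degree: an index for the characteristic function of the complement of a separating set would give a contradiction.

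We shall use the standard fact that a set of PA degree computes a member of every nonempty effectively closed subset of $\{0,1\}^{\mathbb N}$. The sets of PA degree are also exactly those which compute a complete consistent extension of Peano arithmetic; see [7] and [14, Chapter 10].

**THEOREM 2.** *Let $1,\alpha,\beta$ be computable and rationally independent. There is a game over $\Lambda=\mathbb Z+\mathbb Z\alpha+\mathbb Z\beta$, with no zero stakes and with $d$ an even integer, such that:*

(a) *$f=F$, $\ f(d/2)=1/2$, and $|f-f_n|\le2^{-n}$;*

(b) *for either player and any $x\in\Lambda\cap(0,d)$, a set $X$ computes a strategy optimal from $x$ if and only if $X$ has PA degree.*

*In particular, neither player has a computable optimal strategy from any such $x$. No game over an effective group is harder: a set of PA degree computes optimal policies in every one of them.*

**Proof.** Use the machine which outputs $1$ if $\varphi_m(m)=1$, outputs $-1$ if $\varphi_m(m)=0$, and otherwise does not halt. Form system (I), adjoin the equation $w_1=0$ as its first equation, and apply Theorem 1. This gives (a).

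Suppose that $X$ computes an optimal strategy for P from some fortune. By Theorem 1(b) and (c), it computes, uniformly in $m$, an optimal mixed strategy in the matrix for $v^+$ at $t_m$. By Lemma 4, the first row has probability one if $o(m)=1$ and probability zero if $o(m)=-1$. Compute a rational within $1/4$ of this probability, and accept $m$ if the rational exceeds $1/2$. The accepted integers form a separating set, so $X$ has PA degree. For Q we use the second column of the matrix for $v^-$.

Conversely, consider any game over an effective group. Code a policy of P by interleaving binary expansions of the countably many numbers $p_i(x)\in[0,1]$. The codes of optimal policies are defined by the conditions

$$
\sum_ip_i(x)=1,\qquad\sum_ip_i(x)F(x+a_{ij})\ge F(x)\qquad\text{for all fortunes $x$ and all $j$.}
$$

By Lemma 2, any violation is detected after finitely many steps. The codes thus form a nonempty effectively closed set, and a set of PA degree computes one of them. The same argument applies to Q. ∎

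**7. Games of rank two.** We first show that the rank in Theorem 2 cannot be lowered. In rank two, the fortunes can be exhausted by finite sets whose boundaries have bounded size.

**THEOREM 3.** *In every game over an effective group of rank at most two, with or without zero stakes, each player has a computable optimal policy.*

**Proof.** By symmetry we need consider only Q. Call a *question* any first-order statement about the ordered field $\mathbb R$ whose parameters are values of $f$ at finitely many fortunes. It suffices to show that, for our fixed game, some algorithm answers all questions. For the lexicographically first optimal move at $x$ is definable from the numbers $f(x+a_{ij})$, and its coordinates can then be compared with any rational.

In rank one there are finitely many fortunes. The function $f$ is the least solution of a finite semialgebraic system, and Tarski's method applies.

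In rank two we may take $\Lambda=\mathbb Z+\mathbb Z\alpha$ after a change of unit. Let $R$ be an integer bounding the absolute values of the coefficients of $\alpha$ in the stakes, and put

$$
W_N=\{m+n\alpha\in(0,d):|n|\le N\},\qquad\partial_N=W_{N+R}\setminus W_N.
$$

Then $|\partial_N|\le D=2R(\lfloor d\rfloor+1)$ for all $N$. The equations at the points of $W_N$ involve no fortunes outside $W_N\cup\partial_N$.

Given boundary values $z\in[0,1]^{\partial_N}$, let $H_N(z)$ be the least solution of these equations in $[0,1]^{W_N}$. The map $H_N$ has a first-order definition over $\mathbb Q$ which can be found from $N$. For $z_N=f|_{\partial_N}$ we have

$$
H_N(z_N)=f|_{W_N}.\tag{1}
$$

Indeed, the right side is a solution, while induction on $n$ gives $f_n\le H_N(z_N)$ on $W_N$.

Enumerate the questions, and let $\mathcal Q_N$ consist of those among the first $N$ which involve only fortunes in $W_N$. Color each $z$ by the answers that these questions receive when $H_N(z)$ is substituted for $f$. There are finitely many color classes, all semialgebraic. By (1), our task is to find the color of $z_N$.

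Let $Z_N^0=[0,1]^{\partial_N}$. Let $Z_N^{j+1}$ be the set of points of $Z_N^j$ at which the coloring, restricted to $Z_N^j$, is not locally constant. These sets are closed and effectively semialgebraic. The set $Z_N^{j+1}$ is the union of the sets $\overline E\setminus E$, where $E$ runs over the color classes within $Z_N^j$. For a nonempty semialgebraic set $E$ one has $\dim(\overline E\setminus E)<\dim E$ [4, §2.8]. Hence $Z_N^{D+1}$ is empty.

Let $e_N\le D$ be the largest $j$ with $z_N\in Z_N^j$. Put $e=\liminf e_N$, and choose $N_0$ so that $e_N\ge e$ for $N\ge N_0$. The two integers $e$ and $N_0$ are built into the algorithm.

Given a question, we search for an $N\ge N_0$ and an open rational box $U$ such that

* the question belongs to $\mathcal Q_N$;
* $z_N\in U$;
* all points of $U\cap Z_N^e$ have the same color.

The second condition, when true, can be verified by Lemma 2. The third is decidable by Tarski's method. The search succeeds because $e_N=e$ infinitely often. The color found is that of $z_N$, because $z_N\in Z_N^e$ for every $N\ge N_0$. ∎

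This proof gives no way to find $e$ and $N_0$ from the game. The next result shows that there is none.

**THEOREM 4.** *Let $\alpha$ be a computable irrational. There is a computable sequence of games over $\mathbb Z+\mathbb Z\alpha$, with no zero stakes, a common even integer $d$, and matrices of bounded order, each having $f=F$ and $f(d/2)\ge1/2$, such that:*

(a) *no algorithm decides which of them have $f(d/2)=1/2$;*

(b) *no algorithm produces, for each of them, a rational vector within $\ell^1$-distance $1/4$ of an optimal move for P at $d/2$.*

**Proof.** For each $m\ge1$, apply Theorem 1 to system (II), using the machine of §6 and taking $w_1=v^+$. Then

$$
f(d/2)=\tfrac12+\eta\varepsilon\,|y(-\alpha)|.\tag{2}
$$

By Lemma 4 this equals $1/2$ exactly when the machine does not halt on $m$. If that could be decided, we could run the machine in the halting cases and obtain a computable separating set. This proves (a). An algorithm as in (b) would also produce a separating set, by rounding the probability of the first label as in §6. ∎

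**8. Games of rank one.** For integer data, the setting of [3], the comparison of $f(x)$ with a rational is decidable by Tarski's method. The same construction gives a lower bound on its cost.

**THEOREM 5.** *There is a constant $n_0$ for which the following problem is EXPTIME-hard. Given an even integer $d>0$ and a matrix of nonzero integers with at most $n_0$ rows and columns, all written in binary, decide whether $f(d/2)>1/2$. In particular, this problem has no polynomial-time algorithm.*

**Proof.** By padding, there is an EXPTIME-complete language of binary words which is decidable in time $2^{O(n)}$ on words of length $n$. To a word associate the integer $m$ whose binary expansion is that word preceded by a one. There is a one-tape machine which, started on $m$ ones, halts within $(m+1)^c$ steps, for a fixed integer $c\ge1$, with output $1$ if the word is in the language and $0$ otherwise.

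Apply Theorem 1 to system (II), with $N=(m+1)^c+1$, $\alpha=1/N$ and $w_1=v^+$. By (7.2) and Lemma 4, we have $f(d/2)>1/2$ exactly when the word is in the language. Multiplying the stakes and fortunes by $N$ makes them integers and leaves the survival probabilities unchanged. The order of the matrix is bounded independently of the word, and its entries are found by a bounded number of operations on integers of $O(n)$ digits. The last assertion follows from the time hierarchy theorem. ∎

### Bibliography

1. R. J. Aumann and M. Maschler, with R. E. Stearns, *Repeated games with incomplete information*, MIT Press, 1995.

2. N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi, *On the complexity of value iteration*, Proc. ICALP, 2019; arXiv:1807.04920.

3. R. Bellman, *Some functional equations in the theory of dynamic programming. I. Functions of points and point transformations*, Trans. Amer. Math. Soc. vol. 80 (1955) pp. 51–71.

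4. J. Bochnak, M. Coste, and M.-F. Roy, *Real algebraic geometry*, Springer, 1998.

5. T. Brázdil, V. Brožek, K. Etessami, and A. Kučera, *Approximating the termination value of one-counter MDPs and stochastic games*, arXiv:1104.4978, 2011.

6. Q. Guilmant, F. Luca, R. Mayr, J. Ouaknine, and J. Worrell, *On periodic and aperiodic optimal strategies in solvency games*, arXiv:2609.19438, 2026.

7. C. G. Jockusch and R. I. Soare, *$\Pi^0_1$ classes and degrees of theories*, Trans. Amer. Math. Soc. vol. 173 (1972) pp. 33–56.

8. P. Koiran, M. Cosnard, and M. Garzon, *Computability with low-dimensional dynamical systems*, Theoret. Comput. Sci. vol. 132 (1994) pp. 113–128.

9. J. S. Miller, *Decidability and complexity results for timed automata and semi-linear hybrid automata*, Proc. HSCC, Lecture Notes in Computer Science vol. 1790, 2000.

10. J. Milnor and L. S. Shapley, *On games of survival*, Contributions to the theory of games III, Annals of Mathematics Studies no. 39, 1957, pp. 15–45; RAND Paper P-622.

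11. R. Niskanen, I. Potapov, and J. Reichert, *Undecidability of two-dimensional robot games*, Proc. MFCS, 2016.

12. M. O. Rabin, *Effective computability of winning strategies*, Contributions to the theory of games III, Annals of Mathematics Studies no. 39, 1957, pp. 147–157.

13. H. T. Siegelmann and E. D. Sontag, *On the computational power of neural nets*, J. Comput. System Sci. vol. 50 (1995) pp. 132–150.

14. R. I. Soare, *Turing computability: theory and applications*, Springer, 2016.

15. A. Tarski, *A decision method for elementary algebra and geometry*, 2d ed., University of California Press, 1951.
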